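# LOWER BOUNDS ON THE FILL-IN OF INCOMPLETE LU PRECONDITIONERS FOR INDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete LU (ILU) preconditioners frequently fail on indefinite matrices, and much effort has gone into better rules for ordering, pivoting and dropping. This paper gives limits that apply to all such rules. Let $A$ be a random matrix of order $n$ with about $\exp((\log n)^{2/3})=n^{o(1)}$ Gaussian entries per row. With probability tending to one, the following holds for every factorization $PAP'=LU+E$, with arbitrary permutations, patterns and values: if $\|L^{-1}EU^{-1}\|_2$ is at most a fixed constant less than one, then each factor has $n^{2-o(1)}$ nonzeros or a superpolynomial condition number. The same is true of certain equally sparse matrices that are arbitrarily close to orthogonal, for which $A^T$ is an accurate sparse approximate inverse. These results concern the split form of preconditioning. For the left and right forms we prove a second obstruction, which is topological and is restricted to factors with local fill-in. It applies to a complex seven-point block stencil of condition number at most 5.

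**Key words.** incomplete factorization, approximate inverse, indefinite matrices, fill-in, pivoting, sparse random matrices

**AMS subject classifications.** 65F08, 65F50, 15A23, 60B20

## 1. Introduction

An incomplete LU factorization of a sparse matrix $A$ of order $n$, computed with row and column permutations $P$ and $P'$, can be written

$$PAP'=LU+E. \tag{1.1}$$

Chow and Saad [6] point out that the size of $E$ says little about the quality of the preconditioner. One should look instead at

$$H=L^{-1}PAP'U^{-1}=I+L^{-1}EU^{-1}, \tag{1.2}$$

because for indefinite $A$ the inverse factors may greatly magnify a small $E$. This was their reason for approximating $A^{-1}$ directly by a sparse matrix. They exhibit problems on which such a matrix succeeds while all the ILU variants they tried fail.

An experiment cannot tell whether good factors were missed or do not exist. We consider the existence question. Does every sparse matrix, or at least every well-conditioned one, have sparse triangular factors for which $H$ is close to the identity?

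Elman [10] analyzed the instability of ILU for finite difference matrices, and Chow and Saad [7] classified the failures seen in practice. Later remedies include unsymmetric permutations and scalings [3] and the monitoring of the inverse factors [4]. This work concerns particular algorithms.

Lower bounds valid for all orderings are known for *exact* elimination. Lipton, Rose and Tarjan [17] showed that almost all sparse graphs suffer quadratic fill-in. Shah and Urschel [21] bound from below the norms of the exact factors of Hadamard matrices under any pivoting. Graph arguments do not extend to (1.2). Indeed, Lee, Peng and Spielman [16] and Kyng and Sachdeva [15] showed that symmetric diagonally dominant matrices have accurate approximate factors of linear or nearly linear size, whatever their graph.

We show that the answer is negative in general. There are matrices with $n^{1+o(1)}$ nonzeros for which, under any pivoting, factors that make $H$ close to $I$ must have $n^{2-o(1)}$ nonzeros or superpolynomial condition numbers. Random sparse matrices have this property, and so do some matrices that are nearly orthogonal. To our knowledge, no such bound was known for approximate factors of unrestricted pattern and values.

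The results are stated in §2. The properties of random matrices that we need are derived in §3, and the lower bound is proved in §4. In §5 we turn to matrices that have good sparse approximate inverses. There we also treat left and right preconditioning on a grid, for factors with local fill-in.

## 2. The lower bound

### 2.1. Quality of a factorization

Unsubscripted norms are 2-norms, and logarithms are natural. Let $\mu(H)$ be the smallest eigenvalue of $(H+H^*)/2$, and set

$$\chi(H)=\|H\|/\mu(H)\quad\text{if }\mu(H)>0,\qquad \chi(H)=\infty\quad\text{otherwise}.$$

This ratio governs the classical convergence bound for minimal residual methods [9], and it appears in [6, Proposition 3.7]. If $\|L^{-1}EU^{-1}\|\le\epsilon<1$, then $\chi(H)\le(1+\epsilon)/(1-\epsilon)$. We will allow much larger values of $\chi(H)$.

### 2.2. A class of random matrices

Let $G$ be the $n\times n$ matrix with entries $\xi_{ix}\gamma_{ix}/\sqrt d$. Here $\xi_{ix}$ is 1 with probability $d/n$ and 0 otherwise, $\gamma_{ix}$ is standard normal, and all these variables are independent. For fixed $\delta,\omega\in(0,1]$ we consider

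$$A=A_0+\delta G. \tag{2.1}$$

The deterministic real matrix $A_0$ is called *admissible* if

1. $\|A_0\|\le2$,
2. it has at most $\sqrt d$ nonzeros in each row and column, and
3. every square submatrix $B$ of $A_0$ whose order lies in $[n/5,4n/5]$ satisfies

$$\frac{\delta^2}{n}\,\mathrm{tr}\,(BB^T+\omega^2I)^{-1}\ge3. \tag{2.2}$$

Condition (2.2) says that no choice of pivots avoids small singular values in the middle of the elimination. The matrix $A_0=0$ is admissible with $\delta=1$ and $\omega=1/4$.

### 2.3. Main results

**THEOREM 2.1.** *Fix $\delta$ and $\omega$. Let $q\ge\log n$ and $d>1$ depend on $n$, put $Q=q^{12\log n/\log d}$, and assume that*

$$Q^{2000}\le d\le\sqrt n. \tag{2.3}$$

*Let $A$ be given by (2.1) with $A_0$ admissible. With probability $1-o(1)$, the following holds for all permutations $P,P'$ and all real nonsingular lower and upper triangular matrices $L,U$. If*

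$$\chi(L^{-1}PAP'U^{-1})\le q,$$

*then each of $L$ and $U$ has at least $n^2/Q^{125}$ nonzeros or has condition number greater than $e^q$.*

No attempt is made to optimize the exponents. For $d=n^\gamma$ with fixed $0<\gamma\le1/2$, and $q$ a fixed power of $\log n$, the bound is $n^2$ divided by a power of $\log n$. For the same $d$, one may also take $q$ to be a small power of $n$.

The alternative involving the condition number cannot be omitted from a statement about each factor. A steeply graded diagonal $L$, with a correspondingly scaled exact upper factor, brings $H$ arbitrarily close to $I$.

**COROLLARY 2.2.** *Let $d=\exp((\log n)^{2/3})$ and $q=\exp((\log n)^{1/4})$. Consider the following property of $A$: in every factorization with $\chi(H)\le q$, each factor has $n^{2-o(1)}$ nonzeros or condition number greater than $e^q$.*

1. *The matrix $A=G$ has this property with probability $1-o(1)$.*
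2. *For each fixed $\epsilon>0$ and all large $n$, there is a matrix with this property that has at most $3d$ nonzeros per row and column and satisfies $\|I-AA^T\|\le\epsilon$.*

Here $\log Q=12(\log n)^{7/12}$, so (2.3) holds for large $n$ and $Q=n^{o(1)}$. This gives part 1. Part 2 is proved in §5.1.

The matrix $A$ has far fewer parameters than the factors we wish to exclude, so a direct counting argument is impossible. We count only a small sample of the columns of $L$. Reusing the same randomness for many small parts is a device familiar from circuit lower bounds; see, e.g., [11]. We show that sparse columns, used as right-hand sides, produce large and spread-out solutions of the leading subsystems. Each new pivot row then produces a large error, except with a probability so small that all orderings can be covered at once.

## 3. Properties of the random matrices

In §§3 and 4, $n$ is large, and $C,c$ are positive constants depending only on $\delta$ and $\omega$. We set

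$$\alpha=q^{-2},\qquad \rho=\alpha^3,\qquad m=\lceil Q^{61}\rceil,\qquad \beta=Q^{-62},\qquad s=nQ^{-124}.$$

By (2.3), $Q\ge q^{24}\ge(\log n)^{24}$. We write $[k]=\{1,\dots,k\}$, $A_{IJ}$ for a submatrix, and $A_I$ for a set of rows. Row $i$ and column $x$ are *neighbors* if $\xi_{ix}=1$.

With probability $1-o(1)$ the following facts hold, and we assume them in deterministic arguments.

(F1) Every row and column has at most $2d$ neighbors.

(F2) $\|G\|\le C$ and $\|\xi-(d/n)\mathbf 1\mathbf 1^T\|\le C\sqrt d$, with an absolute constant.

(F3) The pattern $\xi$ has no zero submatrix with $\lceil n/6\rceil$ rows and $\lceil10n/d\rceil$ columns.

Fact (F1) is Chernoff's bound. Fact (F2) follows from [2]: a matrix with independent centered entries, Gaussian or bounded, has norm $O(\sigma+\sigma_*\sqrt{\log n})$ with probability $1-o(1)$. Here $\sigma^2$ bounds the row and column sums of the variances, and $\sigma_*$ bounds the standard deviations or the entries, respectively. For $G$ we apply this conditionally on $\xi$. Fact (F3) fails with probability at most $2^nn^te^{-td/6}=o(1)$, where $t=\lceil10n/d\rceil$.

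### 3.1. Closed subsystems

An ordering may leave some unknowns almost untouched by the early equations, and these must be set aside. A set $W$ of rows and a set $V$ of columns form a *closed pair* if $A_{WV^c}=0$ and every column in $V$ has at least $h=\lceil\alpha d\rceil$ neighbors in $W$. A union of closed pairs is closed.

**PROPOSITION 3.1.** *Order the rows in any way, let $n_0=\lceil n/5\rceil$, and let $S$ be a set of rows with indices greater than $n_0$. All but $|S|+33\alpha n$ of the rows $k>n_0$ have the following property: $k\notin S$, and there is a closed pair $(W,V)$ with*

$$W\subset[k-1]\setminus S,\qquad |V^c|\le11n/d,\qquad A_{kV^c}=0.$$

*Proof.* Start with the rows $[n_0]$ and all columns. While some column has fewer than $h$ neighbors among the remaining rows, delete it. Delete also its neighbors and the rows in which $A_0$ has a nonzero in that column. Each step removes at most $3\alpha d$ rows. After $\lceil10n/d\rceil$ steps more than $n/6$ rows would remain, contradicting (F3). The process therefore stops at a closed pair $(W_0,V_0)$ whose set $X$ of deleted columns has $|X|\le11n/d$.

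Discard $S$ and the at most $\sqrt d\,|X|$ rows in which $A_0$ has a nonzero in a column of $X$. Let $R$ be the set of remaining rows $k>n_0$ that lack the property. For $R'\subset R$, let $X(R')$ be its set of neighbors in $X$.

Suppose that $|R|>h|X|$, and choose a minimal $R'\subset R$ with $|R'|>h|X(R')|$. Every column of $X(R')$ has more than $h$ neighbors in $R'$, since otherwise their removal would preserve the inequality. If $k=\max R'$, then

$$\bigl(W_0\cup(R'\setminus\{k\}),\;V_0\cup X(R')\bigr)$$

is a closed pair with the required property for $k$. This is a contradiction. Finally, $(h+\sqrt d)|X|\le33\alpha n$. □

### 3.2. Absence of sparse null vectors

The next proof passes from small supports to larger ones in stages, as Guruswami, Lee and Razborov [14] do for expander codes. Its net argument is of the type used by Rudelson and Vershynin [20].

**PROPOSITION 3.2.** *With probability $1-o(1)$, for every closed pair $(W,V)$ and every vector $y$ supported on at most $\rho n$ columns of $V$,*

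$$\|A_Wy\|\ge\|y\|/Q. \tag{3.1}$$

*Proof.* Condition on a pattern satisfying (F1) and the second part of (F2), and let $\Delta=\lceil\sqrt d\rceil$. Fix a set $B$ of $r\le\rho n$ columns. Fix also a vector $u$ with at most $\min(\Delta r,\rho n)$ nonzeros, all multiples of $n^{-10}$ in $[-1,1]$. Put $u_*=\min_{x\in B}|u_x|$.

Give row $i$ the weight $n_i$, its number of neighbors in $B$. The total weight is at most $2dr$. By (F2), $\sum_i(n_i-dr/n)^2\le Cdr$. Hence the rows with

$$n_i>w:=\max(2dr/n,\;C'/\alpha)$$

have total weight at most $\alpha dr/4$, if the constant $C'$ is large enough.

The numbers $(Au)_i$ are independent Gaussians with variances at least $\delta^2u_*^2n_i/d$. Call row $i$ *small* if $|(Au)_i|<(\alpha/16)\,\delta u_*\sqrt{n_i/d}$. This has probability at most $\alpha/16$. Apply Hoeffding's inequality to the rows with $n_i\le w$, for which $\sum n_i^2\le2drw$. It shows that the small rows have total weight at most $\alpha dr/2$, except with probability

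$$\exp\bigl(-c\min(\alpha^2n,\alpha^3dr)\bigr).$$

There are at most $\exp(C\min(\Delta r,\rho n)\log n)$ choices of $(B,u)$, so we may assume this conclusion for all $r$, $B$ and $u$. If $B\subset V$, the rows of $W$ have total weight at least $\alpha dr$. Therefore

$$\|A_Wu\|\ge c\,\alpha^{3/2}u_*\sqrt r. \tag{3.2}$$

Now let $\|y\|=1$. Put $p_0=0$ and $p_i=\Delta^{i-1}$ for $i\ge1$. Let $\tau_i$ be the norm of $y$ after its $p_i$ largest entries are removed, and let $i$ be the first index with $\tau_{i+1}\le\alpha^2\tau_i$. Then $\tau_i\ge\alpha^{2i}>0$, which forces $i\le1+2\log n/\log d$.

The entries with ranks in $(p_i,p_{i+1}]$ have squared norm at least $\tau_i^2/2$. Since $\sum_{r\le n}1/r\le2\log n$, there is an $r$ in this range such that the $r$-th largest entry has square at least $\tau_i^2/(4r\log n)$. Let $B$ be the positions of the $r$ largest entries. Let $u$ consist of the $p_{i+1}\le\Delta r$ largest entries, rounded away from zero. By (3.2),

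$$\|A_Wy\|\ge\frac{c\,\alpha^{3/2}\tau_i}{\sqrt{\log n}}-C(\alpha^2\tau_i+n^{-9})\ge\alpha^2\tau_i\ge\alpha^{2i+2}\ge\frac1Q.$$

We have used $\alpha\le(\log n)^{-2}$, $Q\le n$ and $\log n/\log d\ge2$. □

### 3.3. Comparison with dense matrices

Let $\tilde G$ denote a matrix with independent $N(0,1/n)$ entries. We use a multiplicative form of Lindeberg's replacement method; see Chatterjee [5] for the additive form.

**PROPOSITION 3.3.** *Let $f$ be a smooth function of an $n\times n$ matrix. Assume that its derivatives of order $r=1,2,3$ with respect to any single entry are bounded by $\Lambda^r$, where $1\le\Lambda\le\sqrt d$ and $d\le n$. Then*

$$\mathbb E\,e^{f(G)}\le\exp\bigl(Cn\Lambda^3/\sqrt d\bigr)\;\mathbb E\,e^{f(\tilde G)}.$$

*Proof.* Freeze all entries but one, and let $\phi(x)$ be the resulting value of $e^f$. Then $|\phi'''(x)|\le5\Lambda^3e^{\Lambda|x|}\phi(0)$. An entry $g$ of $G$ and an entry $\tilde g$ of $\tilde G$ both have mean zero and variance $1/n$. Both satisfy $\mathbb E|x|^3e^{\Lambda|x|}\le C/(n\sqrt d)$. Taylor's formula gives

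$$\mathbb E\phi(g)\le\mathbb E\phi(\tilde g)+C\Lambda^3\phi(0)/(n\sqrt d).$$

Also $\mathbb E\phi(\tilde g)\ge\phi(0)\,\mathbb Ee^{-\Lambda|\tilde g|}\ge\phi(0)/3$. Replace the $n^2$ entries one at a time. □

The next proposition is the only place where (2.2) enters. Its proof derives the self-consistent equation for signal-plus-noise matrices [8] in the form that we need.

**PROPOSITION 3.4.** *Let $A_1$ be square of order at most $n$, with $\|A_1\|\le C$ and $(\delta^2/n)\,\mathrm{tr}(A_1A_1^T+\omega^2I)^{-1}\ge2$. Let $\tilde A=A_1+\delta\tilde G$, with $\tilde G$ of the same order. For $n^{-1/10}\le\eta\le1$,*

$$\mathbb E\;\eta(\tilde A\tilde A^T+\eta^2I)^{-1}\succeq cI.$$

*Proof.* Write

$$\mathcal M(B,\eta)=\begin{pmatrix}\eta I&B\\-B^T&\eta I\end{pmatrix},\qquad \mathcal R=\mathcal M(\tilde A,\eta)^{-1}.$$

Then $\|\mathcal R\|\le1/\eta$ and $\mathcal R_{11}=\eta(\tilde A\tilde A^T+\eta^2I)^{-1}$. Put $g=\mathrm{tr}\,\mathcal R_{11}/n=\mathrm{tr}\,\mathcal R_{22}/n$. Gaussian integration by parts in $I=\mathcal M(\tilde A,\eta)\mathcal R$ gives

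$$I=\mathcal M(A_1,\eta)\,\mathbb E\mathcal R+\delta^2\,\mathbb E[g\mathcal R]-\frac{\delta^2}{n}\,\mathbb E\left[\begin{pmatrix}0&\mathcal R_{21}^T\\\mathcal R_{12}^T&0\end{pmatrix}\mathcal R\right].$$

As a function of $\tilde G$ in the Frobenius norm, $g$ has Lipschitz constant at most $Cn^{-1/2}\eta^{-2}$. Its standard deviation is thus at most $C/(n\eta^2)$. With $z=\eta+\delta^2\mathbb Eg\ge\eta$, we obtain

$$\|\mathbb E\mathcal R-\mathcal M(A_1,z)^{-1}\|\le C/(n\eta^4)=o(\eta). \tag{3.3}$$

Taking the trace of the first block yields

$$z=\eta+z\,\frac{\delta^2}{n}\,\mathrm{tr}(A_1A_1^T+z^2I)^{-1}+o(\eta).$$

If $z\le\omega$, the right side exceeds $2z$, which is impossible. The same equation gives $z\le1+1/z+o(1)$. Hence $\omega<z\le2$, and the result follows from the first block of (3.3). □

### 3.4. Nearly sparse right-hand sides

We now show that a solution of moderate norm with uniformly small entries cannot produce an essentially sparse right-hand side. The statement holds for all square submatrices of intermediate order simultaneously.

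**PROPOSITION 3.5.** *With probability $1-o(1)$, there are no row sets $S\subset I$, column sets $X\subset J$ and matrix $Y\in\mathbb R^{J\times m}$ such that $|I|=|J|\in[n/5,4n/5]$, $|S|,|X|\le\beta n$, and*

(a) *$Y_X=0$, $\|Y\|\le Q^3$, and all entries of $Y$ are at most $Q^{65}/\sqrt n$ in modulus;*

(b) *the columns of $D=A_{IJ}Y$ lie in the space $\mathcal W$ spanned by the vectors $e_i$, $i\in S$, and the columns of $A_{IX}$;*

(c) *$\|D\|_F^2\ge m/Q^3$.*

*Proof.* By (F2), $\|D\|\le CQ^3$. At most $Cm Q^6n/Q^{130}\le\beta n$ rows of $D$ contain an entry larger than $Q^{65}/\sqrt n$ in modulus. Add these rows to $S$, so that now $|S|\le2\beta n$. There are at most $16^n$ choices of the four sets. It suffices to bound the probability by $2e^{-4n}$ for each choice, on the event that $\|A\|\le C$.

*Reduction to a minimization.* Condition on the entries of $G$ in the rows $S$ and the columns $X$. This fixes $\mathcal W$. Let $A_1$ be the $I\times J$ matrix that agrees with $A$ in the rows $S$ and with $A_0$ elsewhere. We may assume that $\|A_1\|\le C$. Changing $2\beta n$ rows changes the trace in (2.2) by at most $4\beta n/\omega^2$, so Proposition 3.4 applies to $A_1$.

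Let $N$ be the part of $G$ in $(I\setminus S)\times(J\setminus X)$, padded with zeros. Consider the pairs $(Y,D)$ such that

- $Y$ satisfies (a);
- $D$ satisfies (c), has columns in $\mathcal W$, and has norm at most $CQ^3$;
- outside the rows $S$, the entries of $D$ are at most $Q^{65}/\sqrt n$ in modulus;
- $(A_1Y-D)_S=0$.

We may assume that such pairs exist. Let $\mathcal N$ be a $1/n$-net of them in the Frobenius norm, with $\log|\mathcal N|\le Cmn\log n$. For $\psi(x)=x^2/(1+x^2)$, define

$$\mathcal E(N;Y,D)=\sum_{i,k}\psi\Bigl(\sqrt n\,\bigl((A_1+\delta N)Y-D\bigr)_{ik}\Bigr),\qquad \Psi(N)=\min_{(Y,D)\in\mathcal N}\mathcal E(N;Y,D).$$

The event in question implies $\Psi(N)\le1$.

*The dense case.* Let $\tilde N$ be the dense Gaussian counterpart of $N$, and put $\varepsilon=Q^{-130}$. We claim that

$$\Pr[\Psi(\tilde N)\le\varepsilon n]\le e^{-7n}. \tag{3.4}$$

On this event, take a minimizing pair $(Y,D)$. Its residual $(A_1+\delta\tilde N)Y-D$ has at most $2\varepsilon n$ entries larger than $n^{-1/2}$ in modulus, none of them in the rows $S$. The other entries have squared sum at most $2\varepsilon$.

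Add the large entries to $D$, and call the result $D'$. Its columns lie in $\mathcal W'=\mathcal W+\mathrm{span}\{e_i:i\in S'\}$ for some set $S'$ with $|S'|\le2\varepsilon n$. The modified entries of $D$ had squared sum at most $2\varepsilon Q^{130}=2$, so $\|D'\|_F^2\ge m/(2Q^3)$.

Complete $\tilde N$ to a full Gaussian matrix $\tilde G$ by adding independent entries in the rows $S$ and columns $X$. Set $\tilde A=A_1+\delta\tilde G$. The resulting change in the residual has expected squared norm at most $2\beta mQ^6$. Thus, with conditional probability at least $1/2$,

$$\|\tilde AY-D'\|_F\le3Q^3\sqrt{\beta m}. \tag{3.21'}$$

Except with probability $e^{-8n}$ we also have $\|\tilde A\|\le C$, and then $\|D'\|\le CQ^3$. Put $\eta=Q^{-10}$ and

$$\varphi(D')=\mathrm{tr}\;D'^T\eta(\tilde A\tilde A^T+\eta^2I)^{-1}D'.$$

The bound on the residual gives

$$\varphi(D')\le\eta\bigl(\|Y\|_F+\|\tilde AY-D'\|_F/\eta\bigr)^2\le4\eta mQ^6=4m/Q^4.$$

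On the other hand, fix any $D'$ with $\|D'\|\le CQ^3$ and $\|D'\|_F^2\ge m/(2Q^3)$. Proposition 3.4 gives $\mathbb E\varphi(D')\ge cm/Q^3$. The Lipschitz constant of $\varphi$ with respect to $\tilde G$ is at most $C\eta^{-2}\|D'D'^T\|_F\le CQ^{26}\sqrt m$. By Gaussian concentration,

$$\Pr[\varphi(D')\le5m/Q^4]\le\exp(-cnm/Q^{60})\le e^{-cQn}.$$

There are at most $2^n$ sets $S'$. For each of them, $D'$ ranges over a space of dimension at most $Cn/Q$, so its possible values have a $1/n$-net of size at most $e^n$. Passing to a net point changes $\varphi$ by less than 1. Half the probability in (3.4) is therefore at most $e^{-8n}+(2e)^ne^{-cQn}$. This proves the claim.

*Return to the sparse case.* Let $\lambda=7/\varepsilon$ and $b=Q^{192}$, and define

$$f(N)=\frac\lambda b\log\sum_{(Y,D)\in\mathcal N}e^{-b\,\mathcal E(N;Y,D)}.$$

Then $-\lambda\Psi\le f\le-\lambda\Psi+n$. By (a), the derivatives of $\mathcal E$ of order $r\le3$ in one entry are at most $CmQ^{65r}$. Hence Proposition 3.3 applies with $\Lambda=Q^{319}\ge CbmQ^{65}$, and $\Lambda^3=o(\sqrt d)$ by (2.3). Using (3.4),

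$$\Pr[\Psi(N)\le1]\le e^{\lambda}\,\mathbb Ee^{f(N)}\le e^{\lambda+2n}\,\mathbb Ee^{-\lambda\Psi(\tilde N)}\le e^{3n}\cdot2e^{-7n}.\qquad □$$

### 3.5. Adding one row at a time

Fix orderings of the rows and columns, and let $Z\in\mathbb R^{n\times2m}$. If the leading submatrix of order $j-1$ is nonsingular, define

$$Y^{(j)}=(A_{[j-1][j-1]})^{-1}Z_{[j-1]},\qquad t_j=Z_j-A_{j[j-1]}Y^{(j)}. \tag{3.5}$$

Call step $j$ *spread* if there is an $m$-dimensional subspace of $\mathbb R^{2m}$ with the following property. For every unit vector $a$ in it, at least $\rho n$ entries of $Y^{(j)}a$ have modulus at least $Q^{3/2}/\sqrt n$.

**PROPOSITION 3.6.** *Let $\mathcal F$ be a fixed family of at most $e^{Cmsq}$ matrices $Z$. With probability $1-o(1)$, for all orderings and all $Z\in\mathcal F$, fewer than $n/q^2$ spread steps satisfy $\|t_j\|\le Q\sqrt{m/n}$.*

*Proof.* Fix the orderings and $Z$, and condition on the rows before $j$. They determine $Y^{(j)}$ and whether step $j$ is spread. Suppose that it is.

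As $a$ varies, the set of positions of the large entries of $Y^{(j)}a$ is determined by the position of $a$ relative to $2n$ hyperplanes. There are thus at most $(4n+1)^{2m}$ such sets. By Chernoff's bound, row $j$ has at least $\rho d/2$ neighbors in each of those of size at least $\rho n$, except with probability $(4n+1)^{2m}e^{-\rho d/8}$.

Given such a pattern for row $j$, the projection of $t_j$ on the subspace is an $m$-dimensional Gaussian vector with covariance at least $\delta^2\rho Q^3/(2n)$ times the identity. Compare its maximal density with the volume of a ball of radius $Q\sqrt{m/n}$. It falls in that ball with probability at most

$$\bigl(C/\sqrt{\rho Q}\bigr)^m\le(CQ^{-3/8})^m.$$

The conditional probability that step $j$ is spread and $t_j$ is small is therefore at most $e^{-m}$. The probability that the proposition fails is at most

$$(n!)^2\,e^{Cmsq}\,2^n\,e^{-mn/q^2}=o(1).\qquad □$$

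## 4. Proof of the lower bound

The hypotheses of Theorem 2.1 are invariant under transposition, so it suffices to treat $L$. Assume the conclusions of §3, and absorb the permutations into $A$. Suppose that $\chi(H)\le q$, and that $L$ has fewer than $n^2/Q^{125}$ nonzeros and condition number at most $e^q$.

### 4.1. Rounding the factor

Scale $L$ so that $\|L\|=1$. Round its entries toward zero to multiples of $2^{-b}$, where $b=O(q)$ is chosen so that $ne^q2^{-b}\le1/(4q)$. This replaces $L$ by $L(I+F)$ with $\|F\|\le1/(4q)$, and $H$ by $(I+F)^{-1}H$. The change in $H$ has norm at most $\mu(H)/3$. After rounding, therefore,

$$\chi(H)\le2q,\qquad e^{-q}/2\le|L_{kk}|\le1.$$

Let $z_k=Le_k/L_{kk}$. A column $z_k$ with at most $s$ nonzeros is described by $O(sq)$ bits. Let $\mathcal F$ be the family of all $n\times2m$ matrices whose columns have such descriptions. It does not depend on $A$, and it has the size required in Proposition 3.6.

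### 4.2. Comparison with the exact factor

Since $\mu(H)>0$, all leading submatrices of $H$ and of $A=LHU$ are nonsingular. Let $\hat L$ and $\bar L$ be the exact unit lower triangular factors of $H$ and $A$.

The rows of $\hat L^{-1}$ are bounded, as in Golub and Van Loan [13]. Indeed, its $j$-th row $w^T$ is supported on $[j]$, has $w_j=1$, and annihilates the first $j-1$ columns of $H$. Hence

$$\mu(H)\|w\|^2\le w^THw=(w^TH)_j\le\|H\|\,\|w\|,$$

so that $\|w\|\le2q$.

With $\Sigma=\mathrm{diag}(L_{kk})$, uniqueness of the LU factorization gives $\bar L=L\hat L\Sigma^{-1}$. Thus

$$T:=\bar L^{-1}[z_1,\dots,z_n]=\Sigma\hat L^{-1}\Sigma^{-1}. \tag{4.1}$$

If $Z$ consists of the columns $z_k$ with $k\in K$, then the vector $t_j$ in (3.5) is exactly the row $T_{jK}$.

Take $3\lceil q\rceil$ consecutive intervals of indices starting just after $n_0$. Give each the length $2\ell$, where $\ell=\lfloor n/(12\lceil q\rceil)\rfloor$. All of them end before $4n/5$. The medians of $|L_{kk}|$ over these intervals lie in $[e^{-q}/2,1]$. Consequently, there are two adjacent intervals for which the later median is at most twice the earlier one.

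We can then choose $\ell$ indices $\mathcal K$ in the earlier interval and $\ell$ indices $\mathcal J$ in the later one such that $|L_{jj}|\le2|L_{kk}|$ for all $j\in\mathcal J$ and $k\in\mathcal K$. By (4.1),

$$\|T_{\mathcal J\mathcal K}\|_F^2\le16q^2\ell.$$

At most $n/Q\le\ell/4$ columns of $L$ have more than $s$ nonzeros. So there is a set $\mathcal K'\subset\mathcal K$, with $|\mathcal K'|\ge\ell/2$, on which

$$z_k\text{ has at most }s\text{ nonzeros},\qquad \|T_{\mathcal Jk}\|^2\le64q^2. \tag{4.2}$$

### 4.3. Choice of a sample

Draw $4m$ indices independently and uniformly from $\mathcal K'$. For each draw, let $S$ be the union of the supports of the columns $z_k$ belonging to the other draws. The draw is independent of $S$. It has the property of Proposition 3.1 for this $S$ with probability at least

$$1-\frac{4ms+33\alpha n}{\ell/2}\ge\frac12.$$

In some outcome, at least $2m$ draws have the property. They are distinct, because $k$ lies in the support of $z_k$. Let $K$ consist of $2m$ of them, let $Z\in\mathcal F$ be the matrix of their columns $z_k$, and let $(W,V)$ be the union of their closed pairs. Then

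$$Z_K=I,\qquad Z_W=0,\qquad A_{KV^c}=0,\qquad |V^c|\le11n/d, \tag{4.3}$$

and all the rows in $W\cup K$ precede $\mathcal J$. To see that $Z_W=0$, note that the closed pair for $k$ avoids the supports of the other columns by construction. It avoids the support of $z_k$ because $L$ is lower triangular.

### 4.4. Every step in $\mathcal J$ is spread

Fix $j\in\mathcal J$, put $I=J=[j-1]$, and let $Y$ be $Y^{(j)}$ extended by zeros. By (4.3), $A_WY=0$ and $A_KY$ is the identity. Let $X_0\subset V$ be the set of columns in which $A_K$ is nonzero. Then $|X_0|\le6md$ and

$$\|Y_{X_0}a\|\ge c\|a\|\quad\text{for all }a. \tag{4.4}$$

We claim that $Y_V$ has at least $m$ singular values that are at least $Q^3$. Otherwise there is a $2m\times m$ matrix $O$ with orthonormal columns and $\|Y_VO\|\le Q^3$.

Let $X$ consist of the indices in $J$ that belong to $V^c\cup X_0$, or at which the row of $YO$ has an entry larger than $Q^{65}/\sqrt n$ in modulus. Then

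$$|X|\le11n/d+6md+mn/Q^{124}\le\beta n.$$

Let $\hat Y$ be $YO$ with the rows $X$ set to zero. It satisfies condition (a) of Proposition 3.5. Moreover,

$$D=A_I\hat Y=Z_IO-A_{IX}(YO)_X$$

satisfies (b), where $S$ is the set of at most $2ms\le\beta n$ nonzero rows of $Z_I$. In the rows $W$ we have

$$D_W=-A_{W,X\cap V}(YO)_{X\cap V}.$$

By (3.1) and (4.4), $\|D_Wa\|\ge c\|a\|/Q$ for every $a$. Thus $\|D\|_F^2\ge c\,m/Q^2\ge m/Q^3$, which is (c). This contradicts Proposition 3.5 and proves the claim.

Let $a$ be a unit vector in the span of the $m$ leading right singular vectors of $Y_V$. Write $Y_Va=y'+y''$, where $y'$ contains the $\lfloor\rho n\rfloor$ largest entries. Since $A_Wy'=-A_Wy''$, inequality (3.1) gives $\|y'\|\le CQ\|y''\|$. Therefore $\|y''\|\ge cQ^2$. The largest entry of $y''$, and with it every entry selected for $y'$, is at least $cQ^2/\sqrt n$ in modulus. Hence step $j$ is spread.

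Finally, (4.2) gives $\sum_{j\in\mathcal J}\|t_j\|^2\le128q^2m$. At least $\ell/2\ge n/q^2$ of these spread steps thus satisfy

$$\|t_j\|^2\le256q^2m/\ell\le Q^2m/n.$$

This contradicts Proposition 3.6, and Theorem 2.1 is proved. □

## 5. Matrices with good approximate inverses

### 5.1. Nearly orthogonal matrices

To prove part 2 of Corollary 2.2, we need an admissible $A_0$ that is close to orthogonal.

**PROPOSITION 5.1.** *For fixed $\delta,\epsilon\in(0,1]$ there is an $\omega\in(0,1]$ with the following property. For all large $n$, some matrix $A_0$ within distance $\epsilon$ of an orthogonal matrix satisfies (2.2) for all square submatrices of order in $[n/5,4n/5]$, and has $(\log n)^{O(1)}$ nonzeros per row and column.*

*Proof.* For an $n\times n$ matrix $N$ and index sets with $|I|=|J|=\theta n$, $1/5\le\theta\le4/5$, put

$$O(N)=\exp\bigl(t(N-N^T)\bigr),\qquad f(N)=-\mathrm{tr}\,(O_{IJ}O_{IJ}^T+\omega^2I)^{-1}.$$

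We use two facts from free probability; see [1, Chapter 5] and [22].

- The Hermitian Wigner matrix $i(\tilde G-\tilde G^T)$ is asymptotically semicircular and free from deterministic diagonal projections.
- If $p_1,p_2$ are free projections of the same trace $\theta$, the spectral measure of $p_1p_2p_1$ has density
$$\frac{\sqrt{4\theta(1-\theta)-x}}{2\pi\sqrt x\,(1-x)}\qquad\text{on }\bigl(0,4\theta(1-\theta)\bigr).$$

The integral of $(x+\omega^2)^{-1}$ against this density is at least an absolute constant times $1/\omega$.

Let $u_t$ be the limit in distribution of $O(\tilde G)$ as $n\to\infty$. By the Riemann–Lebesgue lemma, its nontrivial moments tend to zero as $t\to\infty$. Thus $u_t$ tends to a Haar unitary, and conjugation by such a unitary makes the coordinate projections on $I$ and $J$ free. Mixed moments of free variables are polynomials in their separate moments, so the convergence is uniform in $I$ and $J$. We can therefore fix first $\omega$ and then $t$ so that, for all large $n$ and all $I,J$,

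$$\mathbb Ef(\tilde G)\le-(3/\delta^2+4)n.$$

The function $f$ has Lipschitz constant $O(\sqrt n)$ in the Frobenius norm. Gaussian concentration gives $\log\mathbb Ee^{f(\tilde G)}\le\mathbb Ef(\tilde G)+O(1)$. By Duhamel's formula, the first three derivatives of $O(N)$ in one entry have bounded trace norm. The corresponding derivatives of $f$ are therefore bounded.

Let $G_0$ be the random matrix of §2.2 with $d$ replaced by $\lceil\log^2n\rceil$. Proposition 3.3 and Markov's inequality give

$$\Pr[f(G_0)\ge-(3/\delta^2+1)n]\le e^{-3n+o(n)}.$$

There are at most $4^n$ pairs $(I,J)$. Hence some $G_0$ avoids all these events and satisfies (F1) and (F2). Take for $A_0$ a Taylor polynomial of $O(G_0)$ of sufficiently large constant degree. □

For part 2 of Corollary 2.2, we may assume $\epsilon\le1$. Choose $\delta$ so that (F2) gives $\delta\|G\|\le\epsilon/6$, and apply Proposition 5.1 with $\epsilon/6$. The resulting $A_0$ is admissible for large $n$. The matrix $A=A_0+\delta G$ is within $\epsilon/3$ of an orthogonal matrix, so $\|I-AA^T\|\le\epsilon$. Theorem 2.1 and (F1) complete the proof. □

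For these matrices the transpose, which is one of the two initial guesses proposed in [6], is already an accurate approximate inverse.

### 5.2. Left and right preconditioning on a grid

The left and right preconditioned matrices are similar to (1.2), but they may have different values of $\chi$. We can treat them when the fill-in is local.

Consider a periodic $p\times p\times p$ grid with two complex unknowns per point, so that $n=2p^3$. Let $A$ be the seven-point block stencil with symbol

$$a(\phi)=\Bigl(2-\sum_{k=1}^3\cos\phi_k\Bigr)I+i\sum_{k=1}^3\sigma_k\sin\phi_k,$$

where the $\sigma_k$ are the Pauli matrices. This is a Wilson–Dirac operator. We have

$$a^*a=\Bigl(7-4\sum_k\cos\phi_k+2\sum_{k<l}\cos\phi_k\cos\phi_l\Bigr)I.$$

The scalar factor is affine in each cosine, and checking the values $\pm1$ shows that it lies in $[1,25]$. So the singular values of $A$ lie in $[1,5]$. The seven-point matrix $M=A^*/13$ satisfies $\|I-AM\|\le12/13$.

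A factorization has *range* $r$ if, for every $k$, the nonzeros in column $k$ of $L$ and row $k$ of $U$ belong to equations and unknowns within distance $r$ of one grid point $x_k$. Distances are periodic and measured in the maximum norm. Level-of-fill factorizations whose pivots are nonzero positions of $A$ have range at most proportional to one plus the level.

**THEOREM 5.2.** *There is an absolute constant $c>0$ such that, for all permutations $P,P'$ and all nonsingular complex triangular factors of range $r\ge1$,*

$$\chi\bigl(PAP'(LU)^{-1}\bigr)\ge c\sqrt{p/r},\qquad \chi\bigl((LU)^{-1}PAP'\bigr)\ge c\sqrt{p/r}.$$

The proof uses the winding number of this operator, which is well known in physics [12, 18]. Read [19] used related invariants to exclude compactly supported Wannier functions.

*Proof.* We prove the first bound; the second follows by the same argument for $A^*$. Since $\chi\ge1$, we may assume that $r\le p/20$.

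Let $B=P^TLUP'^T$ and $\chi=\chi(AB^{-1})<\infty$. Scale $B$ so that $\mu(AB^{-1})=1$. Then

$$\mathrm{Re}\,(Ax,Bx)\ge\|Bx\|^2,\qquad \|Ax\|\le\chi\|Bx\|.$$

It follows that $\|B\|\le5$. The matrix $N=B^*A$ thus satisfies $\|N\|\le25$ and $\mu(N)\ge\chi^{-2}$, and it couples points at distance at most $3r$.

Represent grid points in $\{0,\dots,p-1\}^3$, and attach the inner index $k$ of the factors to $x_k$. For an entry joining $x$ to $y$, write the shortest displacement as $v=y-x+pw$, with $w\in\mathbb Z^3$. For $\theta$ in the torus $\mathbb T^3$, *twist* the matrix by multiplying that entry by $e^{i\theta\cdot w}$. We denote this operation by a subscript $\theta$. All distances involved are less than $p/2$, so twisting respects products and adjoints. It also preserves triangularity and the moduli of diagonal entries.

For $|\theta_k|\le\pi$, the matrix $N_\theta$ is unitarily similar to the matrix obtained from $N$ by using the multipliers $e^{i\theta\cdot v/p}$. Multiply the function $e^{i\theta\cdot v/p}-1$ by a smooth cutoff that equals one for $|v|\le3r$ and zero for $|v|\ge6r$. Summation by parts shows that the discrete Fourier coefficients of the product have absolute sum $O(r/p)$. Multiplying entries by a character of the displacement is a unitary similarity. Consequently,

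$$\mu(N_\theta)\ge\chi^{-2}-O(r/p).$$

If the asserted bound failed for a small enough $c$, then $\mu(N_\theta)>0$ for all $\theta$. The family $N_\theta$ could then be deformed linearly to $I$ through nonsingular matrices.

For a smooth nonsingular family $g$ on $\mathbb T^3$, define

$$\nu(g)=\int_{\mathbb T^3}\mathrm{tr}\,(g^{-1}dg)^3.$$

This integral is invariant under homotopy, and it is additive under products and direct sums. For $g$ with values in $SU(2)$, it equals $\pm24\pi^2$ times the degree [18]. For triangular $g$ the integrand is $\sum_k(dg_{kk}/g_{kk})^{\wedge3}=0$. Since $N_\theta=B_\theta^*A_\theta$, and $B_\theta^*$ is a product of constant and triangular families, we conclude that $\nu(A_\theta)=0$.

On the other hand, substitute $\theta=p\phi$, which multiplies $\nu$ by $p^3$. Conjugation by $\mathrm{diag}(e^{i\phi\cdot x})$ and by the Fourier matrix turns $A_{p\phi}$ into a direct sum of $p^3$ translates of $a(\phi)$. Hence $\nu(A_\theta)=\nu(a)$. The map $a/\|a\|$ takes its values in $SU(2)$. It equals $-I$ only at $\phi=0$, where its derivative is nonsingular. Its degree is therefore $\pm1$, a contradiction. □

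In particular, $\|I-PAP'(LU)^{-1}\|\le1/2$ is impossible for this matrix unless the range is a fixed fraction of the side of the grid.

## 6. Conclusion

Measured by (1.2), the failure of ILU on general sparse matrices cannot always be repaired by better ordering, pivoting or dropping. For the matrices of Corollary 2.2, accurate factors need $n^{2-o(1)}$ nonzeros or superpolynomial condition numbers. This happens even when an accurate approximate inverse exists with as few nonzeros as $A$ itself. On a three-dimensional grid, a topological invariant can likewise exclude all accurate factors of short range, in the left and right forms.

The results have definite limits. Theorem 2.1 is asymptotic, with very large constants, and it requires the number of nonzeros per row to grow with $n$. It concerns the split form, while Theorem 5.2 requires local fill-in. Both bound the ratio $\chi$, and neither is a lower bound on the number of iterations of full GMRES. We do not know whether Theorem 2.1 extends to a bounded number of nonzeros per row, or whether random sparse matrices obey a similar bound for one-sided preconditioning with unrestricted patterns.
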